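\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}

\title{Prediction of Locally Stationary Data Using\\ a Limited Amount of Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Online prediction is considered in which a new expert appears at every step and the benchmark is a sequence of experts with $k$ switches. For mixable losses, the {\bf GMPP} algorithm of V'yugin and Trunov has regret $O((k+1)\ln T)$ over $T$ steps, but it evaluates all experts at every step. For bounded mixable losses, this result is extended to any budget of $M$ evaluations per step. If the data do not react to the forecaster, the expected regret is $O((k+1)(T/M+J\ln T))$, where $J\le\log^*T$. In particular, regret $O((k+1)\ln T)$ is attained with $o(T)$ evaluations per step. A lower bound for the square loss matches this up to a constant, except for a narrow range of $M$ where the gap is at most $\log^*T$. If the data may react to the forecaster, the optimal order is shown to be $\min\{T,k(T/M)\ln T\}$ for $k\ge1$.
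\end{abstract}

\section{Introduction}

Suppose that a time series is produced by several unknown generators, which take turns at unknown moments. Such a series can be forecast without a probabilistic model. At every step one fits a small model to the latest observations, keeps all the models fitted so far, and lets an aggregating algorithm decide which of them to trust. The models are called experts, and the aggregating algorithm is called Predictor.

No single expert is expected to be good throughout. Predictor is therefore compared with a composite expert, that is, a sequence of experts with a limited number $k$ of switches. The excess of Predictor's total loss over that of the composite expert is the regret. The basic methods for a fixed set of experts are Fixed Share \citep{HW} and Mixing Past Posteriors \citep{BW}; see \citet{RH} for later refinements. \citet{VT} treat the case of one new expert per step. Their main theorem states that, for an $\eta$-mixable loss, their algorithm {\bf GMPP} has regret $O(\eta^{-1}(k+1)\ln T)$ over $T$ steps. Bounds of this order for growing sets of experts, with refinements for recurring experts, were also obtained by \citet{MM}.

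All these methods need the forecast of every expert at every step. \citet{VT} name the cost of processing all experts as the drawback of their scheme, and report that in applications the number of experts was restricted. Their theorem does not cover such a restriction. Neither do the pruning methods of \citet{HS} and \citet{GLL}. Those methods work with restarted copies of one learning algorithm, where a young copy can learn again what a discarded copy knew.

In this paper Predictor may evaluate only $M$ experts per step. This is the model of limited advice of \citet{SBCA}. The closest earlier work is that of \citet{SB}. For bounded exp-concave losses and the single best of $N$ fixed experts, they prove an upper bound $O((N/M)\ln N)$ and a lower bound $\Omega(N/M)$. Their method can be combined with Fixed Share, as we verify in Section~\ref{sec-sfs}. In our problem this gives the regret
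\begin{equation}\label{product}
O\Big((k+1)\,\frac TM\,\ln T\Big).
\end{equation}
We prove that (\ref{product}) is optimal if the source of the data can react to Predictor's choices.

The generators of a locally stationary series do not react to Predictor. Our main result is that in this case the product in (\ref{product}) can be replaced by a sum:
\begin{equation}\label{sum}
O\Big((k+1)\Big(\frac TM+J\ln T\Big)\Big),\qquad J\le\log^*T .
\end{equation}
Here $\log^*T$ is the number of times $\log_2$ must be applied to $T$ to obtain at most $1$. The algorithm does not know $k$. If $M\ge T\ln\ln T/\ln T$, then $J=O(1)$, and the regret has the same order as that of {\bf GMPP}. If $M\le T/(\ln T\log^*T)$, the regret is $O((k+1)T/M)$, with no logarithm. Both bounds are optimal up to constants, as long as they are below the trivial bound $T$. Unlike {\bf GMPP}, our algorithms are randomized and require a bounded loss, and their constants are larger.

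The difficulty in (\ref{sum}) comes from the switches. An expert that has been bad for a long time has a polynomially small weight. It needs about $\ln T$ evaluations to recover, and each takes $T/M$ steps to arrive. Even an optimal bound for a single best expert would not remove this logarithm by the usual reduction, which pays separately for logarithmically many dyadic pieces of each interval. One would like to evaluate an expert more often as soon as it looks promising, but then too many experts may look promising at once.

We overcome this by measuring promise against a baseline that tracks about $\sqrt T$ random experts. At any time, only $O(\sqrt T\ln^2T)$ experts are substantially ahead of this baseline on an interval ending at that time, even though each expert may use its own interval. This leaves enough of the budget to examine the promising experts at rapidly increasing rates. The resulting algorithm is called {\bf GFS} (Gated Fixed Share).

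\section{Preliminaries}

\subsection{Prediction with limited expert advice}

Let $\lambda(\gamma,y)$ be the loss of a forecast $\gamma$ on an outcome $y$. We assume that it takes values in $[0,1]$. Expert $i$ is available from step $i$ on. The horizon $T\ge4$ and the budget $M\in\{1,\dots,T\}$ are known to Predictor.

\medskip
\noindent{\bf Protocol 1}
\smallskip\hrule\smallskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item The source secretly fixes the outcome $y_t$ and the forecasts $f_{i,t}$, $i\le t$.
\item Predictor chooses at most $M$ experts, possibly at random, and \emph{evaluates} them, that is, learns their forecasts.
\item Predictor announces $\gamma_t$, and $y_t$ is revealed. The losses are $h_t=\lambda(\gamma_t,y_t)$ and $l_{i,t}=\lambda(f_{i,t},y_t)$.
\end{enumerate}
\noindent{\bf ENDFOR}
\smallskip\hrule\medskip

An \emph{adaptive} source may use Predictor's earlier choices of experts and forecasts. An \emph{oblivious} source fixes all $y_t$ and $f_{i,t}$ before the game. Random generators that are independent of Predictor, together with experts trained on their output, form an oblivious source once we condition on the data.

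A \emph{composite expert} with $k$ switches is a sequence $E(1),\dots,E(T)$ with $E(t)\le t$ that changes its value at most $k$ times. Put $H_T=\sum_th_t$ and $L_T(E)=\sum_tl_{E(t),t}$. The regret is $H_T-L_T(E)$.\footnote{In \citet{VT} an expert repeats Predictor's forecast until it is initialized. Such steps add nothing to the regret, so our upper bounds also hold under that convention.}

We will use \emph{systematic sampling} \citep{Madow}. Given numbers $q_i\in[0,1]$, lay half-open intervals of lengths $q_i$ side by side. Draw $U$ uniformly from $[0,1)$ and select the intervals that meet $U+\mathbb Z$. Then $i$ is selected with probability $q_i$, and at most $\lceil\sum_iq_i\rceil$ indices are selected.

We will also use Ville's inequality: a nonnegative supermartingale with initial value at most $w$ ever exceeds $w/\delta$ with probability at most $\delta$.

\subsection{Aggregation of two forecasts}

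We assume that $\lambda$ is $\eta$-mixable \citep{Vovk}. Mixability is preserved when $\eta$ decreases, so we take $\eta\le1$. We need only the following consequence: for any forecasts $f,f'$ there is a forecast $f\oplus f'$ such that
$$
e^{-\eta\lambda(f\oplus f',y)}\ge\tfrac12e^{-\eta\lambda(f,y)}+\tfrac12e^{-\eta\lambda(f',y)}\quad\mbox{for all }y .
$$
The square loss on $[0,1]$ satisfies our assumptions with $\eta=1$. The square loss with outcomes in any bounded interval reduces to it by rescaling and truncating the forecasts. Put
$$
\kappa=\frac{\eta}{10},\qquad \mu(l,l')=\frac{l+l'}2-\kappa(l-l')^2 .
$$
On $[0,1]^2$ the function $\mu$ increases in each argument, and $\mu(l,l)=l$. Hence its values lie in $[0,1]$. The use of two random experts in the next lemma is due to \citet{SB}.

\begin{lemma}\label{pair}
1) $\lambda(f\oplus f',y)\le\mu(\lambda(f,y),\lambda(f',y))$.

2) Let $l_i\in[0,1]$, let $I,I'$ be independent indices with distribution $(p_i)$, and let $r_i=\mu(l_I,l_{I'})-l_i$. Then $\E\sum_ip_i(r_i+\kappa r_i^2)\le0$.
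\end{lemma}

\emph{Proof.} 1) If the two losses are $l$ and $l'$, the loss of $f\oplus f'$ is at most $(l+l')/2-\eta^{-1}\ln\cosh(\eta(l-l')/2)$. For $|x|\le1/2$ we have $\ln\cosh x\ge x^2/2-x^4/12\ge2x^2/5$.

2) Let $\bar l$ and $V$ be the mean and variance of $l_I$, and let $b=\mu(l_I,l_{I'})$. Then $\E b=\bar l-2\kappa V$. Since $\E(l_I-l_{I'})^4\le2V$, the triangle inequality in $L^2$ gives $\E(b-\bar l)^2\le(\sqrt{V/2}+\kappa\sqrt{2V})^2\le V$. Thus $\E\sum_ip_ir_i=-2\kappa V$, while $\E\sum_ip_ir_i^2=V+\E(b-\bar l)^2\le2V$. $\Box$

\subsection{Fixed Share with sampled updates}\label{sec-sfs}

The auxiliary algorithm {\bf SFS} (Sampled Fixed Share) takes a set $S\subseteq\{1,\dots,T\}$ containing $1$ and rates $\rho_i\in(0,1]$, $i\in S$. It combines the sampling scheme of \citet{SB}, a linear update as in \citet{CMS}, and an unnormalized Fixed Share step.

\medskip
\noindent{\bf Algorithm SFS}
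\smallskip\hrule\smallskip
\noindent Set $w_{i,1}=1$ for $i\in S$.

\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Draw $I,I'$ independently from $S\cap[1,t]$, with probabilities proportional to $\rho_iw_{i,t}$.
\item Independently of $I,I'$, choose experts to be \emph{tested}, so that each $i\in S\cap[1,t]$ is tested with probability $\rho_i$. Systematic sampling is used unless stated otherwise.
\item Evaluate $I$, $I'$ and the tested experts. Predict $f_{I,t}\oplus f_{I',t}$.
\item Put $b_t=\mu(l_{I,t},l_{I',t})$, and write $r_{i,t}=b_t-l_{i,t}$ and $u_{i,t}=\frac\kappa4(r_{i,t}+\kappa r_{i,t}^2)$. For each tested $i$ perform

{\bf Loss Update}: $\tilde w_{i,t}=w_{i,t}(1+u_{i,t})$,

{\bf Mixing Update}: $w_{i,t+1}=\tilde w_{i,t}+1$.

The other weights do not change.
\end{enumerate}
\noindent{\bf ENDFOR}
\smallskip\hrule\medskip

By Lemma~\ref{pair}, the loss of this algorithm at step $t$ is at most $b_t$. This remains true if the $l_{i,t}$ are only upper bounds on the experts' losses. The following bound keeps a quadratic term, in the manner of \citet{HZC}.

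\begin{proposition}\label{sfs}
Let the numbers $l_{i,t}\in[0,1]$ be chosen, possibly adaptively, before the random draws of step $t$. With probability at least $1-\delta$, for all $i\in S$ and $i\le s\le t\le T$,
$$
\sum_{\tau=s}^t\Big(r_{i,\tau}+\frac\kappa2r_{i,\tau}^2\Big)\le\frac{8}{\kappa\rho_i}\ln\frac{4T^2}\delta .
$$
For $\delta=1/T$ the right-hand side is at most $32\ln T/(\kappa\rho_i)$.
\end{proposition}

\emph{Proof.} Let $\xi_{i,t}$ be the indicator that $i$ is tested at step $t$, and let $W_t=\sum_{i\in S}w_{i,t}$. Note that $|u_{i,t}|<0.03$, so all weights are at least $1$. Given the past and the current losses, Lemma~\ref{pair} yields
$$
\E W_{t+1}\le W_t+\E\sum_{i\in S,\,i\le t}\rho_iw_{i,t}u_{i,t}+T\le W_t+T .
$$
So $W_t+T(T+1-t)$ is a nonnegative supermartingale with initial value at most $2T^2$. With probability at least $1-\delta/2$ no weight ever exceeds $4T^2/\delta$. In that case, for all $i,s,t$,
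\begin{equation}\label{tested}
\sum_{\tau=s}^t\xi_{i,\tau}\ln(1+u_{i,\tau})\le\ln w_{i,t+1}\le\ln(4T^2/\delta).
\end{equation}

Given $u=u_{i,\tau}$ and the past, the mean of $(1+u)^{-\xi_{i,\tau}}$ is $1-\rho_iu/(1+u)$. Hence, for fixed $i$ and $s$,
$$
\prod_{\tau=s}^t(1+u_{i,\tau})^{-\xi_{i,\tau}}\exp\frac{\rho_iu_{i,\tau}}{1+u_{i,\tau}}
$$
is a supermartingale in $t$ with initial value $1$. With probability at least $1-\delta/2$, none of these at most $T^2$ processes exceeds $2T^2/\delta$. Together with (\ref{tested}) this gives
$$
\rho_i\sum_{\tau=s}^t\frac{u_{i,\tau}}{1+u_{i,\tau}}\le2\ln(4T^2/\delta).
$$
Finally, $\frac u{1+u}=u-\frac{u^2}{1+u}\ge u-2(\frac\kappa4)^2r^2=\frac\kappa4(r+\frac\kappa2r^2)$. $\Box$

Taking all experts with $\rho_i=(M-2)/T$ and summing over the constant pieces of a composite expert, we obtain (\ref{product}).

\begin{corollary}\label{adaptive}
Let $M\ge3$. Against any adaptive source, with probability at least $1-\delta$, for all $k$ and all composite experts $E$ with $k$ switches,
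$$
H_T-L_T(E)\le\frac{80}\eta\,(k+1)\,\frac T{M-2}\,\ln\frac{4T^2}\delta .
$$
\end{corollary}

A generator that has worked for a long time leaves behind many experts trained on its output. Competing with their average loss is much cheaper. Below, $C$ denotes absolute constants.

\begin{corollary}\label{average}
Let $M\ge3$. The rates of {\bf SFS} can be chosen at random, within the budget $M$, so that the following holds. For every oblivious source, interval $[s,t]$ and nonempty set $G\subseteq\{1,\dots,s\}$ of size $\varphi T$,
$$
\E\sum_{\tau=s}^th_\tau-\frac1{|G|}\sum_{i\in G}\sum_{\tau=s}^tl_{i,\tau}\le\frac C\eta\Big(1+\frac{\ln^2(e/\varphi)}{M\varphi}\Big)\ln T .
$$
\end{corollary}

\emph{Proof.} Let $(R_i)$ be a uniformly random permutation of $1,\dots,T$, and put
$$
\rho_i=\min\Big\{1,\frac{M-2}{3(R_i+1)\ln^2(R_i+1)}\Big\}.
$$
Then $\sum_i\rho_i\le M-2$. The element of $G$ with the least rank $R$ is uniform on $G$. Since $\Prob(R>r)\le(1-\varphi)^r$ for integer $r$, we have $\E[(R+1)\ln^2(R+1)]\le C\varphi^{-1}\ln^2(e/\varphi)$. Given the permutation, apply Proposition~\ref{sfs} with $\delta=1/T$ to this element, and then average. $\Box$

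Thus, if a generator has already produced a fixed fraction of the $T$ experts, each of its returns costs $O(\ln T)$ relative to their average, with three evaluations per step.

\section{Algorithm for tracking with a budget of evaluations}

We now compete with arbitrary composite experts. Until Section~\ref{sec-lower} the source is oblivious.

The algorithm {\bf GFS} has three layers. The first is a baseline that tracks a random subset of the experts. The second has a gate for each expert, which opens when the expert appears to be ahead of the baseline. The third aggregates the outputs of the gates at a high testing rate. This is affordable because a closed gate uses only the baseline forecast and needs no evaluation to produce its output.

We assume that $M\ge20$ and that $T$ exceeds a sufficiently large absolute constant. In the other cases our bound will be trivial. Put
\begin{gather*}
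\rho=\frac M{20T},\qquad \bar\rho=\min\{1,\rho\sqrt T\},\qquad q^*=\min\{1,\rho\ln T\},\\
\Lambda=\frac1\rho+\ln T,\qquad X=\frac{32\ln T}{\kappa\bar\rho},\qquad c=\frac\kappa{24},\qquad d=\lceil\log_2(2T)\rceil .
\end{gather*}

\subsection{The baseline}

Let $S$ contain expert $1$, and let it contain each other expert independently with probability $T^{-1/2}$. The baseline is {\bf SFS} on $S$ with all rates equal to $\bar\rho$. From now on $b_t$ denotes its loss bound, and $g_{i,t}=b_t-l_{i,t}$ for all $i\le t$, including $i\notin S$. We call an expert $i\le t$ \emph{quiet at $t$} if
\begin{equation}\label{quiet}
\sum_{\tau=s}^t(g_{i,\tau}+cg_{i,\tau}^2)\le6X\quad\mbox{for all }s\in[i,t].
\end{equation}
We will show that almost all experts are quiet. The first step is a deterministic fact: logarithmically many members of $S$ do nearly as well as all of its members on all intervals ending at $t$.

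Fix $t$ and an array of numbers $\ell_{i,\tau}\in[-1,1]$, $i\le\tau\le t$. For a sequence $E$ with $E(\tau)\le\tau$, define its cost on $[s,t]$ by
$$
K_s(E)=\sum_{\tau=s}^t\ell_{E(\tau),\tau}+X\cdot(\mbox{number of constant pieces of $E$ on $[s,t]$}).
$$
For a set $A\ni1$, let $E_A$ minimize $K_1$ among sequences with values in $A$, with ties broken lexicographically. We say that $A$ \emph{covers} an expert $i\le t$ if
$$
K_s(E_A)\le\sum_{\tau=s}^t\ell_{i,\tau}+6X\quad\mbox{for all }s\in[i,t].
$$

\begin{lemma}\label{cover}
Every set $S\ni1$ has a subset $A\ni1$ with $|A|\le d+1$ that covers all of $S\cap[1,t]$.
\end{lemma}

\emph{Proof.} Let $F_A(s)$ be the minimum of $K_s$ over sequences with values in $A$. Let $\Delta(A)$ be the maximum of the difference $F_A(s)-\sum_{\tau=s}^t\ell_{i,\tau}$ over $i\in S$ and $i\le s\le t$. Taking $s=t$ shows that $\Delta(A)>0$ for $A\subseteq S$. Also $\Delta(\{1\})\le2T+X$.

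Given $A$, consider the pairs $(i,s)$ whose difference is at least $\Delta(A)/2$. Choose such a pair $(j,s^*)$ with the largest $s^*$, and put $A^+=A\cup\{j\}$. For $s>s^*$ all differences are already below $\Delta(A)/2$, and enlarging $A$ does not increase them. For $s\le s^*$, take a sequence attaining $F_A(s)$ and replace it by expert $j$ on $[s^*,t]$. Cutting at $s^*$ creates at most one extra piece, and the removed part costs at least $F_A(s^*)$. Hence
$$
F_{A^+}(s)\le F_A(s)-F_A(s^*)+\sum_{\tau=s^*}^t\ell_{j,\tau}+2X\le F_A(s)-\Delta(A)/2+2X .
$$
Thus $\Delta(A^+)\le\Delta(A)/2+2X$. Starting from $\{1\}$, after $d$ such steps we have $\Delta(A)\le4X+1\le5X$.

Finally, $K_s(E_A)\le F_A(s)+X$ for each $s$. Otherwise, replacing $E_A$ on $[s,t]$ by a sequence attaining $F_A(s)$ would decrease $K_1$. $\Box$

The next proof uses the counting argument of sample compression \citep{LW}. Its two-stage choice of reference sequences is modeled on the star algorithm of \citet{Aud}.

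\begin{lemma}\label{few}
With probability at least $1-3/T$, we have $|S|\le2\sqrt T$, and for every $t$ at most $(2d+2)\sqrt T\ln T$ experts $i\le t$ are not quiet at $t$.
\end{lemma}

\emph{Proof.} Fix $t$ and sets $A,A'\ni1$ of size at most $d+1$. Let $E=E_A$ be defined by the array $l_{i,\tau}$, with costs $K_s$, and put $a_\tau=l_{E(\tau),\tau}$. Let $E'=E_{A'}$ be defined by the array
$$
\ell'_{i,\tau}=l_{i,\tau}-4c(l_{i,\tau}-a_\tau)^2,
$$
with costs $K'_s$, and put $a'_\tau=l_{E'(\tau),\tau}$. Let $U(t,A,A')$ be the set of experts $i\le t$ that are not covered by $A$ for the first array, or not covered by $A'$ for the second.

Since the source is oblivious, these sets are not random. There are at most $T^{2d+1}$ of them. One with more than $(2d+2)\sqrt T\ln T$ elements misses $S$ with probability at most $T^{-2d-2}$. So, with probability at least $1-1/T$, all such large sets meet $S$. The bound $|S|\le2\sqrt T$ fails with probability at most $1/T$, by Chernoff's inequality. The same is true of the conclusion of Proposition~\ref{sfs} for the baseline with $\delta=1/T$. Suppose that none of these three events fails.

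For a given $t$, two applications of Lemma~\ref{cover} produce $A,A'\subseteq S$ such that $U(t,A,A')$ misses $S$. This set therefore has at most $(2d+2)\sqrt T\ln T$ elements. It remains to show that every $i\le t$ outside it is quiet.

Fix $s\in[i,t]$, and take sums and Euclidean norms over $\tau\in[s,t]$. Apply Proposition~\ref{sfs} to each piece of $E$ and of $E'$. Since $\kappa/2=12c$, we obtain
\begin{align*}
\sum b_\tau+12c\|b-a\|^2&\le K_s(E)\le\sum l_{i,\tau}+6X,\\
\sum b_\tau+12c\|b-a'\|^2&\le K'_s(E')+4c\|a'-a\|^2\\
&\le\sum l_{i,\tau}-4c\|l_i-a\|^2+6X+8c\|b-a\|^2+8c\|b-a'\|^2 .
\end{align*}
Consequently,
\begin{gather*}
\sum g_{i,\tau}+12c\|b-a\|^2\le6X,\\
\sum g_{i,\tau}-8c\|b-a\|^2+4c\|l_i-a\|^2\le6X .
\end{gather*}
Average these two inequalities and use $\|g_i\|^2\le2\|b-a\|^2+2\|l_i-a\|^2$. This gives (\ref{quiet}). $\Box$

\subsection{The gates}

The gate of expert $i$ keeps a score that estimates its recent gain over the baseline. The score is a cumulative sum statistic \citep{Page} whose sampling rate depends on its value, as in the control charts of \citet{RAA}. Here the rates grow as a tower of exponentials.

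Put $n_0=\rho\Lambda=1+\rho\ln T$ and $n_{j+1}=2^{n_j}$. Note that $n_j\ge j+1$. Define
\begin{equation}\label{defJ}
J=\min\{j:2^jn_j\ge q^*\Lambda\}.
\end{equation}
Since $\rho<q^*$ and $q^*\Lambda\le2\ln T$, we have $1\le J\le\log^*T$. The rates are $q_j=2^jn_j/\Lambda$ for $j<J$, and $q_J=q^*$. They increase from $q_0=\rho$. The thresholds are
$$
v_0=0,\qquad v_{j+1}=v_j+6X+\frac8c\,2^{-j}\Lambda\quad(j<J).
$$
Also put
$$
\beta=\kappa q^*,\qquad z^\circ=v_J+\frac1\rho+\frac{\ln T}\beta,\qquad Z=z^\circ+\frac{\ln T}\beta .
$$

A score lies in $[0,Z]$. For $z\in[v_j,v_{j+1})$ with $j<J$, the gate is \emph{closed}, and we put $q(z)=q_j$ and $\sigma(z)=0$. For $z\ge v_J$ the gate is \emph{open}, and
$$
q(z)=q^*,\qquad\sigma(z)=\frac1{1+e^{-\beta(z-z^\circ)}} .
$$
Initially $z_{i,t}=0$ for $t\le i$. At a step $t\ge i$ the gate tests its expert with probability $q(z_{i,t})$. If $\xi_{i,t}$ is the indicator of the test, then
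\begin{equation}\label{score}
z_{i,t+1}=\min\Big\{Z,\max\Big\{0,\ z_{i,t}+\frac{\xi_{i,t}\,g_{i,t}}{q(z_{i,t})}\Big\}\Big\}.
\end{equation}

To form its output, the gate makes two independent choices. Each is expert $i$ with probability $\sigma(z_{i,t})$, and the baseline otherwise. The two forecasts are combined by $\oplus$. Let $\hat l_{i,t}$ be the value of $\mu$ at the two corresponding numbers, each of which is $l_{i,t}$ or $b_t$. By Lemma~\ref{pair}, $\hat l_{i,t}$ bounds the loss of the output. For a closed gate, $\hat l_{i,t}=b_t$.

\begin{lemma}\label{gate}
Conditionally on the entire run of the baseline, the following hold.

1) $\E\sum_{\tau=s}^t(\hat l_{i,\tau}-l_{i,\tau})\le Z+1$ for all $i\le s\le t\le T$.

2) If $i$ is quiet at $t$, then $\E\,q(z_{i,t+1})\le2\rho$.
\end{lemma}

\emph{Proof.} We omit the index $i$. After the conditioning, the numbers $g_\tau\in[-1,1]$ are fixed.

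1) Consider one step with score $z$, and write $\sigma=\sigma(z)$. Given $z$,
$$
\E(\hat l-l)=(1-\sigma)g-2\kappa\sigma(1-\sigma)g^2 .
$$
The increment $D=\xi g/q(z)$ satisfies $\E D=g$, $\E|D|\le1$ and $\E D^2=g^2/q(z)$. We use the decreasing potential
$$
\Phi(x)=\beta^{-1}\ln\big(1+e^{-\beta(x-z^\circ)}\big),
$$
whose values on $[0,Z]$ lie in $[0,Z]$. The truncation at $0$ in (\ref{score}) can only decrease $\Phi$.

Suppose that the gate is closed. Then $z$ and $z+D$ are at most $v_J+1/\rho<Z$, and in this range $|\Phi'+1|\le1/T$. So the expected change of $\Phi$ is at most $-g+1/T$.

Suppose that the gate is open. Then $\Phi'(z)=-(1-\sigma)$ and $\Phi''(z)=\beta\sigma(1-\sigma)$. We have $|(\ln\Phi'')'|\le\beta$ and $\beta|D|\le\kappa$, so $\Phi''\le2\Phi''(z)$ between $z$ and $z+D$. By Taylor's formula,
$$
\E\Phi(z+D)-\Phi(z)\le-(1-\sigma)g+\kappa\sigma(1-\sigma)g^2 .
$$
The truncation at $Z$ adds at most $|D|/T$, because $|\Phi'|\le1/T$ on $[Z,\infty)$.

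In both cases $\E(\hat l_\tau-l_\tau)\le\E\Phi(z_\tau)-\E\Phi(z_{\tau+1})+1/T$. Summing over $\tau$ proves 1).

2) Fix $j<J$. We separate the sampling noise above the threshold $v_j$ from the true gain. Put
\begin{gather*}
\zeta_\tau=\Big(\frac{\xi_\tau}{q(z_\tau)}-1\Big)g_\tau\,{\bf 1}\{z_\tau\ge v_j\}-cg_\tau^2,\\
N_i=0,\qquad N_{\tau+1}=\max\{0,N_\tau+\zeta_\tau\}.
\end{gather*}
Given the past, $\E\zeta_\tau=-cg_\tau^2$, $\E\zeta_\tau^2\le g_\tau^2/q_j$ and $|\zeta_\tau|\le2/q_j$.

Let $\theta=cq_j/2$ and $\psi(x)=e^{\theta x}-\theta x$. The function $\psi$ has its minimum $1$ at $x=0$, so $\psi(N_{\tau+1})\le\psi(N_\tau+\zeta_\tau)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get, given the past,
$$
\E\psi(N_{\tau+1})-\psi(N_\tau)\le\theta cg_\tau^2\big(1-\tfrac12e^{\theta N_\tau}\big)\le\theta cg_\tau^2\big(1-\tfrac12\psi(N_\tau)\big).
$$
The coefficient $\theta cg_\tau^2$ lies in $[0,1]$ and is not random. Taking full expectations, we find by induction that $\E\psi(N_\tau)\le2$ for all $\tau$. Since $e^{\theta x}\le2\psi(x)$,
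\begin{equation}\label{tail}
\Prob(N_{t+1}\ge x)\le4e^{-\theta x}.
\end{equation}

Now suppose that $z_{t+1}\ge v_{j+1}$. If $j=0$, let $s\le t$ be the last index with $z_s=0$. If $j\ge1$, let $s$ be the least index such that $z_\tau\ge v_j$ throughout $[s,t+1]$. A move from $[v_m,v_{m+1})$ with $m<j$ has size at most $1/q_m\le2^{-m}\Lambda$, so it cannot reach $v_{m+2}$. The score therefore crosses $v_j$ only from $[v_{j-1},v_j)$. In both cases $z_s\le v_j+2^{1-j}\Lambda<v_{j+1}$, and $i\le s\le t$.

At the steps $\tau\in[s,t]$ we have $z_\tau\ge v_j$, and there is no truncation at $0$. Hence $z_{\tau+1}\le z_\tau+\zeta_\tau+g_\tau+cg_\tau^2$. Also $\sum_{\tau=s}^t\zeta_\tau\le N_{t+1}$. By (\ref{quiet}),
$$
v_{j+1}\le z_{t+1}\le v_j+2^{1-j}\Lambda+N_{t+1}+6X .
$$
Thus $N_{t+1}\ge(6/c)2^{-j}\Lambda=3n_j/\theta$. By (\ref{tail}), $\Prob(z_{t+1}\ge v_{j+1})\le4e^{-3n_j}$.

Finally, $q_{j+1}\le2^{j+1}2^{n_j}/\Lambda$, $n_j\ge j+1$ and $4e^{-3}<1/5$. Therefore
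$$
\E\,q(z_{t+1})\le\rho+\sum_{j<J}4q_{j+1}e^{-3n_j}\le\rho+\frac4\Lambda\sum_{j\ge0}(4e^{-3})^{j+1}\le\rho+\frac1\Lambda\le2\rho .\quad\Box
$$

\subsection{The algorithm and its regret}

\noindent{\bf Algorithm GFS}
\smallskip\hrule\smallskip
\noindent Draw the set $S$. Divide $\{1,\dots,T\}$ into groups of $\lceil1/\rho\rceil$ consecutive experts; the last group may be smaller.

\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Make the random draws of the baseline.
\item Choose the tests of the gates $i\le t$, with probabilities $q(z_{i,t})$, by systematic sampling within each group and independently across groups. Make the random choices for the gates' outputs.
\item Make the random draws of a second copy of {\bf SFS}. Its experts are the gates, its losses are $\hat l_{i,t}$, and all its rates are $q^*$. Its tests are chosen by two systematic samples, one among the open gates and one among the closed gates.
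\item Evaluate the experts required by these draws. If this would exceed the budget $M$, \emph{stop} and follow expert $1$ for the rest of the game.
\item Announce the forecast of the second copy of {\bf SFS}.
\item Receive $y_t$. Update both copies of {\bf SFS}, and update the scores by (\ref{score}).
\end{enumerate}
\noindent{\bf ENDFOR}
\smallskip\hrule\medskip

The output of a gate and its loss bound are computed only if the second copy of {\bf SFS} draws or tests that gate. The following theorem is our main result.

\begin{theorem}\label{main}
Let the loss take values in $[0,1]$ and be $\eta$-mixable with $\eta\le1$, and let the source be oblivious. The algorithm {\bf GFS} evaluates at most $M$ experts at every step. For all $i\le s\le t\le T$,
\begin{equation}\label{interval}
\E\sum_{\tau=s}^t(h_\tau-l_{i,\tau})\le\frac C\eta\Big(\frac TM+J\ln T\Big),
\end{equation}
where $J\le\log^*T$ is given by (\ref{defJ}). Hence, for every $k$ and every composite expert $E$ with $k$ switches,
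$$
\E H_T\le L_T(E)+\frac C\eta\,(k+1)\Big(\frac TM+J\ln T\Big).
$$
If $M\ge T\ln\ln T/\ln T$, then $J=O(1)$.
\end{theorem}

\emph{Proof.} If $M<20$ or $T$ is bounded by an absolute constant, we let Predictor follow expert $1$, and (\ref{interval}) holds for a large enough $C$. Otherwise, consider the run in which the instruction to stop is ignored. We first show that this run rarely exceeds the budget, and then bound its regret.

Let $Q_t=\sum_{i\le t}q(z_{i,t})$. Since $\rho T\ge1$, there are at most $2\rho T$ groups. If $|S|\le2\sqrt T$, the baseline needs at most $3+2\rho T$ evaluations at step $t$. The tests of the gates need at most $Q_t+2\rho T$. The third layer needs at most $3+Q_t$ more, since only open gates require an evaluation and each of them contributes $q^*$ to $Q_t$. If $Q_t\le4\rho T$, the total is at most $6+12\rho T\le M$.

Condition on a run of the baseline for which the conclusion of Lemma~\ref{few} holds. The baseline does not depend on the other layers. By Lemma~\ref{gate}, for large $T$,
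$$
\E Q_t\le2\rho T+q^*(2d+2)\sqrt T\ln T\le3\rho T .
$$
We claim that $\Prob(Q_t>4\rho T)\le T^{-2}$ for large $T$.

Suppose first that $\rho T\ge T^{1/4}$. The groups evolve independently, and each contributes at most $2q^*/\rho\le2\ln T$ to $Q_t$. Hoeffding's inequality bounds the probability by $\exp(-\rho T/(4\ln^2T))$.

Suppose now that $\rho T<T^{1/4}$, so that $q^*\le T^{-3/4}\ln T$. Given all earlier tests, gate $i$ tests its expert with probability $q(z_{i,\tau})$. Each score is therefore a Markov chain with respect to the joint history. It follows that the martingale $Y_\tau=\E(Q_t\mid\mbox{gate tests before step }\tau)$ has the form
$$
Y_\tau=\sum_{i\le t}V_{i,\tau}(z_{i,\tau}),
$$
where the functions $V_{i,\tau}$ are not random and take values in $[0,q^*]$. At most $Tq^*+2\rho T\le3\rho T\ln T$ scores change at one step. So $Y_{\tau+1}$ is within $3q^*\rho T\ln T$ of $\sum_iV_{i,\tau+1}(z_{i,\tau})$, which is determined by the past. Hence $|Y_{\tau+1}-Y_\tau|\le6q^*\rho T\ln T$. Azuma's inequality bounds the probability by
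$$
\exp\Big(-\frac1{72\,T(q^*)^2\ln^2T}\Big)\le\exp\Big(-\frac{\sqrt T}{72\ln^4T}\Big).
$$

This proves the claim. By a union bound over $t$ and Lemma~\ref{few}, the actual algorithm stops with probability at most $4/T$. Stopping therefore adds at most $4$ to the left-hand side of (\ref{interval}).

For the run without stopping, apply Proposition~\ref{sfs} with $\delta=1/T$ to the third layer. Since $\ln T/q^*\le\Lambda$,
$$
\E\sum_{\tau=s}^t(h_\tau-\hat l_{i,\tau})\le\frac{32\Lambda}\kappa+1 .
$$
By Lemma~\ref{gate}, replacing $\hat l_{i,\tau}$ by $l_{i,\tau}$ adds at most $Z+1$, and
$$
Z\le6JX+\frac{16\Lambda}c+\frac1\rho+\frac{2\Lambda}\kappa .
$$
For large $T$ we have $J\ln T\le\sqrt T$, and so $JX\le\frac{32}\kappa(J\ln T+1/\rho)$. These estimates give (\ref{interval}). Summing it over the at most $k+1$ pieces of $E$ gives the second bound.

If $M\ge T\ln\ln T/\ln T$, then $n_0\ge(\ln\ln T)/20$. For large $T$ this gives $n_2\ge\ln T$, and hence $J\le2$. $\Box$

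Thus the expected regret $O((k+1)\ln T)$ is attained with $\lceil T\ln\ln T/\ln T\rceil$ evaluations per step. For fixed $k$, the upper bound on the average regret tends to zero whenever $M\to\infty$, however slowly.

\subsection{Lower bounds}\label{sec-lower}

As in the upper bounds, and in the main theorem of \citet{VT}, the forecasts of the experts may be arbitrary.

\begin{theorem}\label{lower}
Consider the square loss on $[0,1]$. There is an absolute constant $c_0>0$ such that the following hold for all large $T$, all $1\le M\le T$, all $k\ge1$ and every randomized Predictor in Protocol~1.

1) For some oblivious source and some composite expert $E$ with $k$ switches,
$$
\E H_T-L_T(E)\ge c_0\min\Big\{T,\ k\Big(\frac TM+\ln T\Big)\Big\}.
$$

2) For some randomized adaptive source,
$$
\E\Big(H_T-\min_EL_T(E)\Big)\ge c_0\min\Big\{T,\ k\,\frac TM\,\ln T\Big\},
$$
where $E$ ranges over the composite experts with $k$ switches.
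\end{theorem}

\emph{Proof.} Let $n=\lfloor T/2\rfloor$. The outcomes are independent fair bits. Unless stated otherwise, every expert forecasts $1/2$ and loses $1/4$. Whenever $y_t$ is a fair bit given Predictor's information, Predictor's expected loss is at least $1/4$.

In the last $n$ steps we place $\min\{k,\lfloor n/B\rfloor\}$ disjoint phases of length $B\le n$, each with fresh randomness. The composite expert starts with expert $1$ and may switch at the start of each phase. Outside the phases the expected regret is nonnegative. If each phase has expected regret $\Omega(B)$, the total is $\Omega(\min\{T,kB\})$. We use three kinds of phases.

(a) Let $B=\lfloor\log_2n\rfloor$, and let the first $2^B$ experts forecast all binary strings of length $B$. One of them has loss $0$, while Predictor's expected loss is at least $B/4$.

(b) Let $M\le n/2$ and $B=\lfloor n/(2M)\rfloor$. One uniformly random expert among the first $n$ forecasts every outcome correctly. Until Predictor evaluates this expert, it behaves as if all forecasts were $1/2$, and it makes at most $n/2$ evaluations in the phase. So the event that this expert has not been evaluated in the phase up to and including step $t$ has probability at least $1/2$. On this event $y_t$ is a fair bit for Predictor. The expected regret is at least $B/8$.

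Neither construction reacts to Predictor. Take the better one, noting that $T/M=O(1)$ if $M>n/2$. Fix a realization of the source for which the regret, averaged over Predictor's randomness, is at least its mean. This proves 1). Construction (a) also proves 2) when $M>n/16$.

(c) Let $M\le n/16$ and $B=\min\{n,\lfloor n\log_2n/(16M)\rfloor\}$. Each of the experts $2,\dots,n$ independently receives a hidden type: \emph{neutral}, \emph{right} or \emph{wrong}, with probabilities $1/2$, $1/4$ and $1/4$. At each step, every non-neutral expert that has not been caught is \emph{active} with probability $1/2$, independently. An active right expert forecasts $y_t$, and an active wrong expert forecasts $1-y_t$. An expert that is evaluated while active is \emph{caught}, and it forecasts $1/2$ at the later steps of the phase.

Flip $y_t$, and exchange the types right and wrong for all experts not caught before step $t$. This preserves the distribution and everything Predictor sees before announcing $\gamma_t$. Hence its expected loss in the phase is at least $B/4$.

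Now condition on Predictor's random choices and on all its observations up to the end of the phase. Each observed forecast constrains the hidden variables of only one expert, so the experts remain independent. An uncaught expert that was evaluated $m$ times in the phase is right with conditional probability
$$
\frac{2^{-m}/4}{1/2+2^{-m}/2}\ge2^{-m-2}.
$$
If it is right, its activity at the other $B-m$ steps is still given by independent fair coins.

Neutral experts are never caught. So, for large $n$, with probability at least $1/2$ at least $n/4$ of the experts $2,\dots,n$ are uncaught. Put $m_0=8BM/n$, and note that $m_0\le\frac12\log_2n$ and $m_0\le B/2$. At most $n/8$ experts are evaluated more than $m_0$ times. This leaves at least $n/8$ uncaught experts with $m\le m_0$. With conditional probability at least $1-e^{-\sqrt n/32}\ge1/2$, one of them is right.

Let the composite expert use the first such expert, or expert $1$ if there is none. This choice depends only on the observations and the types. Such an expert is active for at least $B/4$ steps on average, and each of these steps lowers its loss from $1/4$ to $0$. The expected regret of the phase is therefore at least $\frac12\cdot\frac12\cdot\frac B{16}$. This proves 2). $\Box$

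For the square loss and $k\ge1$, Corollary~\ref{adaptive} with $\delta=1/T$ and Theorem~\ref{lower} show that the minimax regret against adaptive sources is
$$
\Theta\big(\min\{T,\ k(T/M)\ln T\}\big)
$$
for every $M$. By Theorems~\ref{main} and~\ref{lower}, against oblivious sources it is
$$
\Theta\big(\min\{T,\ k(T/M+\ln T)\}\big)
$$
whenever $M\le T/(\ln T\log^*T)$ or $M\ge T\ln\ln T/\ln T$. For fixed $k\ge1$, the average regret can be made to vanish exactly when $M\to\infty$ in the oblivious case, and exactly when $M/\ln T\to\infty$ in the adaptive case.

A different restriction is studied by \citet{Asi}, who observe all experts but limit the number that may ever be followed. They too exploit obliviousness through a baseline built on sampled experts, and through the fact that earlier gains offset experts that rise later. In our setting the rising experts must also be detected, from sparse observations.

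\section{Conclusion}

The regret bound for tracking a growing collection of local models has been extended to every budget of expert evaluations. Against adaptive sources the optimal order is determined for all budgets. Against oblivious sources, the algorithm {\bf GFS} replaces the product of $T/M$ and $\ln T$ by essentially their sum.

One gap remains. For oblivious sources and $T/(\ln T\log^*T)<M<T\ln\ln T/\ln T$, our bounds differ by a factor of at most $O(\log^*T)$, and we do not know whether this factor is necessary. The constants in {\bf GFS} have not been optimized. The algorithm also stores $O(T)$ numbers and needs access to all past experts, although it evaluates only $M$ of them at a time.

\end{document}
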